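\documentclass[11pt]{article}
\usepackage{fullpage,times,amsthm,amsmath,amssymb,float,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bbf}{\mathbf{f}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\DeclareMathOperator{\spn}{span}

\title{LOBPCG for PCA from a Random Start:\\ Slowdown, Restarts and Optimal Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study LOBPCG, a widely used momentum method with no tuning parameters, for computing a leading principal component from a random initialization. We prove that it does not accelerate: on some matrices it needs $\Omega(1/\epsilon)$ iterations to reach error $\epsilon$, with high probability, just like the power method. We then show that restarting it whenever it has travelled a certain distance on the sphere reduces the expected number of iterations to $\Ocal(\log(d)/\sqrt{\epsilon})$ on every matrix. This is the optimal rate of the Lanczos method. We also prove that no restarts are needed if the initial vector is within $30^\circ$ of the solution, however small the eigengap is.
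\end{abstract}

\section{Introduction}

Let $A=\frac1n\sum_{i=1}^n\bx_i\bx_i^\top$ be the covariance matrix of a dataset in $\mathbb{R}^d$. Its leading principal component solves
\begin{equation}\label{eq:problem}
\max_{\bw:\norm{\bw}=1}\bw^\top A\bw .
\end{equation}
When $d$ is large, one draws a random unit vector and improves it using products with $A$. Suppose that $A$ has spectral norm $1$, and that we want to solve (\ref{eq:problem}) up to error $\epsilon$. The power method needs $\Ocal(\log(d)/\epsilon)$ products, and the Lanczos method needs $\Ocal(\log(d)/\sqrt\epsilon)$ \cite{kw92}. With an eigengap $\lambda$, the corresponding bounds are $\Ocal(\log(d/\epsilon)/\lambda)$ and $\Ocal(\log(d/\epsilon)/\sqrt\lambda)$. In high dimension, the $\log(d)/\sqrt\lambda$ dependence cannot be improved \cite{ser18}.

A popular alternative is the locally optimal conjugate gradient method, known as LOBPCG \cite{kny01,kny17}. It maximizes the objective over the span of the current iterate, the previous iterate and the gradient. Unlike Lanczos, it has no growing basis to store or regenerate. Unlike the power method with momentum \cite{xu18}, it needs no eigenvalue estimates. In experiments it converges at an accelerated rate, and such a rate has been expected since \cite[Eq.~(5.5)]{kny01}. Proving acceleration is described as an open problem in \cite{sc23,scb24}.

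The published guarantees that we know of come in two forms. Some are inherited from steepest descent \cite{ney12}, and so ignore the momentum. Others are asymptotic estimates near the solution \cite{ovt08,bl20,sl25}. Accelerated rates have been proved for related Nesterov-type methods \cite{sc23,scb24,avv24}. These need spectral information, and a starting point whose required accuracy depends on the eigengap (for example, distance $\Ocal(\lambda^{3/4})$ in \cite{avv24}). None of this answers the question which matters for PCA: does LOBPCG accelerate \emph{from a random start}, and if not, can it be made to?

We answer both parts for the single-vector method without a preconditioner:
\begin{itemize}
\item In Section \ref{sec:warm}, we show that from any point within $30^\circ$ of the solution, the error of LOBPCG after $t$ iterations is $\Ocal(1/t^2)$, and it halves every $\Ocal(1/\sqrt\lambda)$ iterations. The first bound needs no eigengap, and the region may contain saddle-like points of arbitrarily small gradient.
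\item In Section \ref{sec:slow}, we show that a random start is not enough. There are matrices of dimension $\mathrm{poly}(1/\lambda)$ on which, with high probability, the error is at least $\frac\lambda2(1-\Ocal(\lambda))^t$ for all $t$.
\item In Section \ref{sec:restart}, we give a restart rule which looks only at the angles between consecutive iterates. With this rule, LOBPCG attains both Lanczos bounds up to constant factors, from a random start and for every matrix.
\end{itemize}

Our approach comes from an observation of Shamir \cite{sha15}. Although the negative Rayleigh quotient is non-convex, it becomes convex near the optimum once we restrict it to a hyperplane tangent to the sphere, and rescale the optimum to lie on that hyperplane. The guarantee in \cite{sha15} covers a ball of radius $\Ocal(\lambda)$. We let the hyperplane move with the iterate. The one property of convex quadratics needed for our analysis then holds exactly, at any distance from the optimum.

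\section{Preliminaries and Notation}

Vectors are in bold, $\norm{\cdot}$ is the Euclidean norm, and arithmetic is exact. The $\Ocal(\cdot)$ and $\Omega(\cdot)$ notations hide only numerical constants.

Let $s_1>s_2>\ldots>s_{\min}$ be the \emph{distinct} eigenvalues of $A$, and define
\[
\lambda=s_1-s_2,\qquad L=s_1-s_{\min},\qquad M=s_1I-A .
\]
Given the initial unit vector $\bw_0$, let $\bv_i$ be its normalized projection on the eigenspace of $s_i$ (or any unit vector in that eigenspace, if the projection is zero). All iterates lie in the span of the $\bv_i$, so in the analysis we restrict $A$ to this span, where its eigenvalues are simple. We assume that $\zeta=\inner{\bv_1,\bw_0}>0$. For a uniformly random $\bw_0$ we have $\E[\log(1/\zeta)]=\Ocal(\log d)$.

The error, residual, decrease and overlap at a unit iterate $\bw_t$ are
\[
\rho_t=\bw_t^\top M\bw_t=s_1-\bw_t^\top A\bw_t,\quad
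\br_t=(M-\rho_tI)\bw_t,\quad
\delta_t=\rho_t-\rho_{t+1},\quad
\alpha_t=\inner{\bv_1,\bw_t}.
\]
Note that $\br_t\perp\bw_t$, that $\inner{\bv_1,\br_t}=-\rho_t\alpha_t$, and that $\rho_t\ge\lambda(1-\alpha_t^2)$. If $\br_t=\mathbf 0$, we take all later iterates to equal $\bw_t$.

\section{LOBPCG and the Tangent Hyperplane}\label{sec:warm}

The method appears as Algorithm \ref{alg:plain}. If $A\bw_{t-1}$ and $A\bw_t$ are kept in memory, an iteration costs one product with $A$, one $3\times3$ eigenproblem, and $\Ocal(d)$ further operations.

\begin{algorithm}[H]
\caption{LOBPCG (single vector)}\label{alg:plain}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Matrix $A$, unit vector $\bw_0$. Set $\bw_{-1}=\bw_0$
\FOR{$t=0,1,2,\ldots$}
\STATE $\mathcal S_t=\spn\{\bw_{t-1},\bw_t,A\bw_t\}$
\STATE $\bw_{t+1}=\arg\max\{\bw^\top A\bw:\bw\in\mathcal S_t,\ \norm{\bw}=1\}$, with sign such that $\inner{\bw_{t+1},\bw_t}\ge0$
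\ENDFOR
\end{algorithmic}
\end{algorithm}

Following \cite{sha15}, consider the hyperplane $\{\bw:\inner{\bw,\bw_t}=1\}$. It meets the line of optimal solutions at $\bv_1/\alpha_t$. The displacement from that point, $\be_t=\bw_t-\bv_1/\alpha_t$, satisfies
\begin{equation}\label{eq:key}
\inner{\br_t,\be_t}=\rho_t,\qquad \norm{\be_t}^2=\frac{1-\alpha_t^2}{\alpha_t^2}.
\end{equation}
The first identity is the one satisfied by a convex quadratic $\be^\top H\be$ and its residual $H\be$. It holds even where the objective is far from convex, and it leads to the following guarantee.

\begin{theorem}\label{thm:warm}
Suppose that $\zeta^2\ge\frac34$. Then Algorithm \ref{alg:plain} satisfies
\[
\rho_t\le\frac{36L(1-\zeta^2)}{t^2}\quad\text{for all }t\ge1,
\qquad\qquad
\rho_{t+m}\le\frac{8L}{\lambda m^2}\,\rho_t\quad\text{for all }t\ge0,\ m\ge1 .
\]
In particular, the error halves every $\lceil4\sqrt{L/\lambda}\,\rceil$ iterations.
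\end{theorem}

The initial error may be as large as $L/4$, whereas the usual assumption in analyses of such methods is $\rho_0<\lambda$. The proof appears in Subsection \ref{sub:warm}. It writes each step in terms of a momentum vector $\bp_t$, and tracks the quantity
\[
\Psi_t=\rho_t\norm{\bp_t}^2-\inner{\bp_t,\be_t}.
\]
For conjugate gradients on a convex quadratic, the analogue of $\Psi_t$ vanishes, by the classical relations of \cite{hs52}. This keeps the momentum from being too large compared with the remaining distance. In our setting, (\ref{eq:key}) implies that adding a new residual to the momentum leaves $\Psi_t$ unchanged. Therefore, we only have to pay for turning the hyperplane.

\section{Random Starts and the Cost of Too Much Momentum}\label{sec:slow}

A random vector has $\zeta^2$ of order $1/d$ in general, so Theorem \ref{thm:warm} does not apply to it. For the power and Lanczos methods, this costs only a $\log d$ factor. For LOBPCG, it can cost all of the acceleration.

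\begin{theorem}\label{thm:slow}
There are numerical constants $c,\gamma_0>0$ for which the following holds. For any $\gamma\in(0,\gamma_0)$ and $d\ge\gamma^{-26}$, there is a positive definite $d\times d$ matrix $A$ with spectral norm at most $4$, $L\in[2,3]$ and $\lambda\in[\gamma/2,\gamma]$, such that with probability at least $1-\gamma$ over a uniformly random unit vector $\bw_0$, Algorithm \ref{alg:plain} satisfies
\[
\rho_t\ \ge\ \frac\lambda2\,(1-c\lambda)^t\qquad\text{for all }t\ge0 .
\]
The same bound holds for an explicit $4\times4$ matrix and an explicit $\bw_0$.
\end{theorem}

Thus, reaching error $\epsilon\le\lambda/4$ takes $\Omega(\log(\lambda/\epsilon)/\lambda)$ iterations. Choosing $\epsilon=\lambda/4$ gives the gap-free lower bound $\Omega(1/\epsilon)$. The $4\times4$ example is $A=3I-J$ and $\bw_0=(1,0,0,0)$, where
\begin{equation}\label{eq:J}
J=\begin{pmatrix}0&\gamma^2&0&0\\ \gamma^2&0&\gamma&0\\ 0&\gamma&1&1\\ 0&0&1&1\end{pmatrix}.
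\end{equation}

The reason for the slowdown is that $\norm{\bp_t}^2$ accumulates the inverse squared norms of past residuals. Near the saddle point $\bv_2$ the residual is tiny, so the algorithm leaves it with far too much momentum. It then circles around the optimum, almost along a level set. Similar behavior is known for conjugate gradients with a wrong initial direction, and for the Fletcher--Reeves method \cite{cw72,pow76,pow77}. Here the initial direction is the standard one. Moreover, moving along the sphere damps the momentum, and the main work (in Subsection \ref{sub:slow}) is to show that enough of it survives.

To pass to a random start, we repeat the eigenvalues of this example, including the leading one. This has no effect on the power and Lanczos bounds. We do not know the worst-case rate from a random start when the leading eigenvalue is required to be simple with gap $\lambda$. We also do not prove a matching upper bound for Algorithm \ref{alg:plain}.

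\section{Restarting by Distance Travelled}\label{sec:restart}

In the example above, the iterates travel a long way while making little progress. This suggests discarding the momentum after a bounded distance, as done in Algorithm \ref{alg:restart}. Restarting conjugate gradients is an old idea \cite{pow77}, and restarts triggered by movement were used for Nesterov's method in \cite{ll22}. Our rule involves no problem-dependent quantity, and it needs no additional products with $A$.

\begin{algorithm}[H]
\caption{LOBPCG with restarts}\label{alg:restart}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Matrix $A$, unit vector $\tilde\bw_0$
\FOR{epochs $j=1,2,\ldots$}
\STATE Draw $B$ uniformly from $[\frac14,\frac12]$
\STATE Run Algorithm \ref{alg:plain} from $\tilde\bw_{j-1}$, joining consecutive iterates by great-circle arcs
\STATE Stop once the total length of these arcs is at least $B$
\STATE Let $\tilde\bw_j$ be the point on the last arc at which the total length equals $B$
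\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:restart}
For any symmetric $A$ and any initial vector with overlap $\zeta>0$, the error of Algorithm \ref{alg:restart} never increases. The expected number of iterations until it is at most $\epsilon$ is
\[
\Ocal\left(\sqrt{\frac L\epsilon}\,\log\frac2\zeta\right),
\qquad\text{and for }\epsilon\le\lambda\text{ it is also}\qquad
\Ocal\left(\sqrt{\frac L\lambda}\,\log\frac{2\lambda}{\zeta\epsilon}\right).
\]
\end{theorem}

\begin{corollary}
Suppose that $A$ has spectral norm at most $1$ and the initial vector is uniformly random. Then Algorithm \ref{alg:restart} reaches error $\epsilon\in(0,1)$ after
$\Ocal\big(\min\{\log(d)/\sqrt\epsilon,\ \log(d/\epsilon)/\sqrt\lambda\}\big)$
products with $A$ in expectation, using $\Ocal(d)$ memory.
\end{corollary}

The proof appears in Subsection \ref{sub:restart}. It shows that an epoch never loses overlap with $\bv_1$, and that a long epoch must either reduce the error or gain much overlap. The random choice of $B$ is used only once. It makes it unlikely that an epoch ends just before its accumulated momentum is converted into overlap.

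\section{Proofs}

\subsection{Auxiliary Lemmas}

The first lemma describes an iteration of Algorithm \ref{alg:plain} exactly. It holds anywhere on the sphere.

\begin{lemma}\label{lem:step}
Suppose that $\br_t\ne\mathbf0$. Then $\delta_t\ge\norm{\br_t}^2/L$, and there is a vector $\bp_t\perp\bw_t$ with $\inner{\bp_t,\br_t}=1$ for which the following holds. Define
\[
P_t=\norm{\bp_t},\qquad \tau_t=\delta_tP_t,\qquad\theta_t=\arctan\tau_t,\qquad
\kappa_t=\frac1{1+\delta_t(\delta_t+\delta_{t+1})P_t^2},
\]
and $\bmm_{t+1}=\sin\theta_t\,\bw_t+\cos\theta_t\,\bp_t/P_t$. Then, with $P_{-1}=0$,
\begin{gather}
\bw_{t+1}=\cos\theta_t\,(\bw_t-\delta_t\bp_t),\label{eq:move}\\
\bp_t=\kappa_{t-1}P_{t-1}\bmm_t+\frac{\br_t}{\norm{\br_t}^2},\qquad
P_t^2=\kappa_{t-1}^2P_{t-1}^2+\frac1{\norm{\br_t}^2},\label{eq:kick}\\
\bw_{t+2}\in\spn\{\bw_t-(\delta_t+\delta_{t+1})\bp_t,\ \br_{t+1}\}.\label{eq:two}
\end{gather}
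\end{lemma}

\begin{proof}
By optimality of $\bw_{t+1}$, we have $\br_{t+1}\perp\mathcal S_t$, and $Q=M-\rho_{t+1}I$ is positive semidefinite on $\mathcal S_t$. Cauchy--Schwarz then gives $\norm{\br_t}^4=(\br_t^\top Q\bw_t)^2\le L\norm{\br_t}^2\delta_t$.

We prove (\ref{eq:move}) and (\ref{eq:kick}) by induction. For $t\ge1$, the vectors $\bw_t,\bmm_t,\br_t$ are an orthogonal basis of $\mathcal S_t$, so we can write $\bw_{t+1}=x\bw_t-y\bmm_t-z\br_t$. For $t=0$ the middle term is absent. The condition $\bw_t^\top Q\bw_{t+1}=0$ gives $z=x\delta_t/\norm{\br_t}^2$. For $t\ge1$, we also have $\inner{\bu,\bw_{t+1}}=0$, where
\[
\bu=Q\bw_{t-1}=\br_{t-1}+(\delta_{t-1}+\delta_t)\bw_{t-1}.
\]
By the induction hypothesis,
\[
\inner{\bu,\bw_t}=\delta_t\cos\theta_{t-1},\qquad
\inner{\bu,\bmm_t}=\frac{\cos\theta_{t-1}}{\kappa_{t-1}P_{t-1}},\qquad
\inner{\bu,\br_t}=0 .
\]
Hence $y=x\delta_t\kappa_{t-1}P_{t-1}$. This means that $\bw_{t+1}=x(\bw_t-\delta_t\bp_t)$ with $\bp_t$ as in (\ref{eq:kick}), and normalization gives $x=\cos\theta_t$.

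Finally, the definition of $\kappa_t$ gives $1-\kappa_t\delta_t\delta_{t+1}P_t^2=\kappa_t(1+\tau_t^2)$ and $\delta_t+\kappa_t\delta_{t+1}=\kappa_t(1+\tau_t^2)(\delta_t+\delta_{t+1})$. Therefore
\[
\bw_{t+1}-\delta_{t+1}\kappa_tP_t\bmm_{t+1}=\frac{\kappa_t}{\cos\theta_t}\big(\bw_t-(\delta_t+\delta_{t+1})\bp_t\big),
\]
which implies (\ref{eq:two}). If $\br_{t+1}=\mathbf0$, then (\ref{eq:two}) follows directly from (\ref{eq:move}).
\end{proof}

Next, define $h_t=\inner{\bp_t,\be_t}$ and $\bar h_t=P_t\inner{\bmm_{t+1},\be_{t+1}}$, as well as
\[
\Psi_t=\rho_tP_t^2-h_t,\qquad\bar\Psi_t=\rho_{t+1}P_t^2-\bar h_t .
\]

\begin{lemma}\label{lem:psi}
We have $\Psi_0=0$. If $\br_t\ne\mathbf0$ and $\alpha_t\ne0$, then $\alpha_{t+1}=\alpha_t\cos\theta_t(1+\delta_th_t)$. If also $\alpha_{t+1}\ne0$, then
\[
\alpha_{t+1}^2-\alpha_t^2=\delta_t(h_t\alpha_t^2+\bar h_t\alpha_{t+1}^2),\qquad
\bar\Psi_t=\Psi_t+\delta_th_t\bar h_t .
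\]
If in addition $\br_{t+1}\ne\mathbf0$, then $\Psi_{t+1}=\kappa_t\bar\Psi_t-\kappa_t(1-\kappa_t)\rho_{t+1}P_t^2$.
\end{lemma}

\begin{proof}
We have $h_t=-\inner{\bv_1,\bp_t}/\alpha_t$ and $\bar h_t=-P_t\inner{\bv_1,\bmm_{t+1}}/\alpha_{t+1}$. Take the inner product of $\bv_1$ with (\ref{eq:move}), and with $\bw_t=\cos\theta_t\,\bw_{t+1}+\sin\theta_t\,\bmm_{t+1}$. This gives
\[
\alpha_{t+1}=\alpha_t\cos\theta_t(1+\delta_th_t),\qquad
\alpha_t=\alpha_{t+1}\cos\theta_t(1-\delta_t\bar h_t).
\]
It follows that $\alpha_t^2(1+\delta_th_t)=\alpha_{t+1}^2(1-\delta_t\bar h_t)$, which is the formula for $\alpha_{t+1}^2-\alpha_t^2$. It also follows that $(1+\delta_th_t)(1-\delta_t\bar h_t)=1+\delta_t^2P_t^2$, which is the formula for $\bar\Psi_t$.

By (\ref{eq:key}) and (\ref{eq:kick}), the new residual adds $\rho_{t+1}/\norm{\br_{t+1}}^2$ to both $\rho_{t+1}P_{t+1}^2$ and $h_{t+1}$. Hence $\Psi_{t+1}=\kappa_t^2\rho_{t+1}P_t^2-\kappa_t\bar h_t$, as claimed. The same cancellation gives $\Psi_0=0$.
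\end{proof}

\subsection{Proof of Theorem \ref{thm:warm}}\label{sub:warm}

Define
\[
\psi_0=0,\qquad\psi_{t+1}=\psi_t+\delta_tP_t^2\norm{\be_t}\norm{\be_{t+1}},\qquad
E_t=1-\alpha_t^2+2\rho_t\psi_t .
\]
We show by induction that $\alpha_t>0$, $\Psi_t\le\psi_t$ and $E_t\le E_0\le\frac14$. Since $\alpha_t>0$, a zero residual implies zero error, so we only consider steps with $\br_t\ne\mathbf0$.

Assume the claim for $t$. Then $h_t\ge\delta_tP_t^2-\psi_t$, and Lemma \ref{lem:psi} gives $\alpha_{t+1}\ge\alpha_t(1-\delta_t\psi_t)>0$. Therefore
\[
\alpha_{t+1}^2\ge\alpha_t^2-2\delta_t\psi_t\ge1-E_t\ge\tfrac34,
\]
and both $\norm{\be_t}^2$ and $\norm{\be_{t+1}}^2$ are at most $\frac13$. The same lemma now gives $\bar\Psi_t\le\psi_{t+1}$, $\Psi_{t+1}\le\psi_{t+1}$, and
\[
\alpha_{t+1}^2-\alpha_t^2\ge\tfrac34\delta_t(\rho_t+\rho_{t+1})P_t^2-\delta_t(\psi_t+\psi_{t+1}).
\]
On the other hand,
\begin{align*}
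2\rho_{t+1}\psi_{t+1}-2\rho_t\psi_t&=(\rho_t+\rho_{t+1})(\psi_{t+1}-\psi_t)-\delta_t(\psi_t+\psi_{t+1})\\
&\le\tfrac13\delta_t(\rho_t+\rho_{t+1})P_t^2-\delta_t(\psi_t+\psi_{t+1}).
\end{align*}
Subtracting, we get $E_{t+1}\le E_t-\frac5{12}\delta_t(\rho_t+\rho_{t+1})P_t^2$. This completes the induction, and also shows that
\begin{equation}\label{eq:budget}
\sum_t\delta_t(\rho_t+\rho_{t+1})P_t^2\le\tfrac35 .
\end{equation}

We now bound $P_t$ from both sides. Let $\Sigma_t=\sum_{j\le t}1/\delta_j$. Since $1/\kappa_t\le1+\delta_t\rho_tP_t^2$, (\ref{eq:budget}) implies that $\prod_t\kappa_t^2\ge e^{-6/5}\ge0.3$. By Lemma \ref{lem:step},
\begin{equation}\label{eq:Plow}
P_t^2\ge0.3\,\Sigma_t/L .
\end{equation}
In the other direction, $\rho_tP_t^2\le\psi_t+P_t\norm{\be_t}$, which implies $\rho_tP_t^2\le2\psi_t+\norm{\be_t}^2/\rho_t$. We have $\norm{\be_t}^2\le\frac43(1-\alpha_t^2)\le\frac{4\rho_t}{3\lambda}$, so (\ref{eq:budget}) gives $\psi_t\le\frac2{3\lambda}\cdot\frac35$. Hence
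\begin{equation}\label{eq:Pup}
\rho_t^2P_t^2\le\tfrac43E_0,\qquad\rho_tP_t^2\le2.2/\lambda .
\end{equation}

Combining (\ref{eq:Plow}) with the second bound gives $\rho_t\Sigma_t\le8L/\lambda$ for all $t$. By Cauchy--Schwarz, $\Sigma_{t+m-1}\ge m^2/\rho_t$, and the second claim of the theorem follows. The first bound in (\ref{eq:Pup}) gives $\rho_j^2\Sigma_j\le D$, where $D=\frac{40}9LE_0$. Using Cauchy--Schwarz again, and comparing sums with integrals,
\[
t^2\le\Big(\sum_{j<t}\frac{\Sigma_j^{-3/4}}{\delta_j}\Big)\Big(\sum_{j<t}\delta_j\Sigma_j^{3/4}\Big)
\le4\Sigma_{t-1}^{1/4}\cdot D^{3/4}\sum_{j<t}\frac{\delta_j}{\rho_j^{3/2}}
\le\frac{4D^{1/4}}{\sqrt{\rho_t}}\cdot\frac{2D^{3/4}}{\sqrt{\rho_t}} .
\]
Since $8D\le36L(1-\zeta^2)$, this proves the first claim.

\subsection{Proof of Theorem \ref{thm:slow}}\label{sub:slow}

Let $\eta_t=\lambda-\rho_t$ be the amount by which the objective exceeds $s_2$, and let $\Theta_t=\eta_tP_t$. Parts I--III prove the following lemma, and Part IV verifies its conditions.

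\begin{lemma}\label{lem:jam}
Suppose that $s_2-s_3\ge\lambda/2$, $\Theta_1\ge\frac14$ and $0<\eta_1\le c_0\lambda$, where $c_0$ is a sufficiently small numerical constant. Then $\delta_t\le\Ocal(\eta_1/\lambda)\,\rho_t$ for all $t\ge1$.
\end{lemma}

Under these conditions $\rho_t<\lambda$, and hence $\alpha_t\ne0$, for all $t\ge1$.

\subsubsection*{Part I: Bounding Two Consecutive Steps}

Fix $t\ge1$ with $\br_t\ne\mathbf0$, and drop the subscript $t$ from $\Theta,\tau,\theta,\kappa$. Define
\[
a=\inner{\bv_2,\bw_t},\qquad b=\inner{\bv_2,\bp_t}/P_t,\qquad
T=(\delta_t+\delta_{t+1})P_t,\qquad g=1-T\Theta .
\]
Note that $a^2+b^2\le1$. By (\ref{eq:two}), the vector $\bu=\bp_t/P_t+T\bw_t$ is orthogonal to $\bw_{t+2}$. The vector $\bz=\bw_t-(\alpha_t/\alpha_{t+2})\bw_{t+2}$ is orthogonal to $\bv_1$, and satisfies $\inner{\bu,\bz}=T$. Since $\br_{t+2}\perp\bw_t$, we also have $\bz^\top(M-\rho_{t+2}I)\bz=\delta_t+\delta_{t+1}$.

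The matrix $M-\rho_{t+2}I$ has eigenvalue $\eta_{t+2}$ on $\bv_2$, and eigenvalues at least $\eta_{t+2}+\lambda/2$ on $\bv_3,\bv_4,\ldots$. Cauchy--Schwarz on the orthogonal complement of $\bv_1$ therefore gives
\[
T^2\le(\delta_t+\delta_{t+1})\left(\frac{(b+Ta)^2}{\eta_{t+2}}+\frac{\tilde g}{\eta_{t+2}+\lambda/2}\right),
\]
where
\[
\tilde g=\norm{\bu}^2-(b+Ta)^2=(a-Tb)^2+(1+T^2)(1-a^2-b^2)\ge0 .
\]
Using $\eta_{t+2}P_t=\Theta+T$ and $\norm{\bu}^2=1+T^2$, this rearranges to $\tilde g\le g(1+2\eta_{t+2}/\lambda)$. In particular,
\begin{equation}\label{eq:g}
0\le g\le1,\qquad\tau\le T\le1/\Theta,\qquad\tilde g\le g+2\eta_{t+2}/\lambda .
\end{equation}
Let $\bar\Theta=\eta_{t+1}\kappa P_t=\kappa(\Theta+\tau)$. Since $\kappa=1/(1+\tau T)$,
\begin{equation}\label{eq:theta}
\bar\Theta-\Theta=\kappa\tau g\in[0,\tfrac12].
\end{equation}
By (\ref{eq:kick}) we have $\Theta_{t+1}\ge\bar\Theta$. Thus $\Theta_t$ is non-decreasing, and $\Theta\ge\frac14$ and $\tau\le4$ throughout.

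\subsubsection*{Part II: The Momentum Survives}

Our goal here is to show that $\Theta_t^2$ grows at least in proportion to $\eta_t$. Define
\[
\xi=\frac{\Theta a-b}{\sqrt{1+\Theta^2}},\qquad\chi=\frac{a+\Theta b}{\sqrt{1+\Theta^2}},\qquad
G=\xi\chi,\qquad\Pi=2\log\Theta-\frac{G+c_*}\Theta,
\]
where $c_*\ge1$ is a large constant. The pair $(\xi,\chi)$ is a rotation of $(a,b)$ by the angle $\operatorname{arccot}\Theta$. Hence $|G|\le\frac12$ and $|\partial G/\partial\Theta|\le1/(1+\Theta^2)$. Assuming $\br_{t+1}\ne\mathbf0$, we split the change in $(\Theta,a,b)$ between times $t$ and $t+1$ into three stages.

\begin{itemize}
\item \emph{Rotation.} Keeping $\Theta$ fixed, replace $(a,b)$ by
\[
(\inner{\bv_2,\bw_{t+1}},\inner{\bv_2,\bmm_{t+1}})=\cos\theta\,(a-\tau b,\ b+\tau a).
\]
Let $q=1-\chi^2=\xi^2+1-a^2-b^2$. Using $\xi^2\le q$ and $2\sqrt q\le\frac18+8q$, the decrease in $G$ is
\[
\frac{\tau(\chi^2-\xi^2)+2\tau^2\xi\chi}{1+\tau^2}
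\ \ge\ \frac{\tau(1-\tau/8)}{1+\tau^2}-\tau(2+8\tau)q
\ \ge\ \frac\tau{1+9\tau}-\tau(2+8\tau)q .
\]
To bound $q$, note that $\Theta a-b=\Theta(a-Tb)-gb$, so $|\xi|\le|a-Tb|+g/\Theta$. Hence $\sqrt q\le\sqrt{\tilde g}+g/\Theta$, and by (\ref{eq:g}),
\[
q\le(1+1/\Theta)^2(g+2\eta_{t+2}/\lambda).
\]
We also have $\eta_{t+2}=\eta_t(1+T/\Theta)\le17\eta_t$ and $\tau\eta_t/\Theta=\delta_t$. Altogether, $\Pi$ changes by at least
\[
\frac\tau{\Theta+9}-\tau g\left(\frac2\Theta+\Ocal\Big(\frac1{\Theta^2}\Big)\right)-\Ocal\Big(\frac{\delta_t}\lambda\Big),
\]
where the constants do not depend on $c_*$.

\item \emph{Raising $\Theta$ to $\bar\Theta$.} Keep $(a,b)$ fixed. We have $\partial\Pi/\partial\Theta\ge2/\Theta+(c_*-1)/\Theta^2$. Moreover, $\kappa\ge1/(1+\Theta^{-2})\ge\frac1{17}$ and $\bar\Theta\le\Theta+\frac12\le3\Theta$. By (\ref{eq:theta}), $\Pi$ increases by at least
\[
\kappa\tau g\left(\frac2{\bar\Theta}+\frac{c_*-1}{\bar\Theta^2}\right)
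\ge\tau g\left(\frac2\Theta-\Ocal\Big(\frac1{\Theta^2}\Big)+\frac{c_*-1}{153\,\Theta^2}\right).
\]
For large enough $c_*$, this cancels the term with $\tau g$ from the first stage.

\item \emph{Adding the new residual.} Now $\bar\Theta$ increases to $\Theta'=\Theta_{t+1}$, the coordinate $a$ is fixed, and $G$ changes from some $\bar G$ to $G'$. Since $\inner{\bv_2,\br_{t+1}}=\eta_{t+1}a$, (\ref{eq:kick}) shows that $\Theta b$ increases by $a(\Theta'^2-\bar\Theta^2)$. In other words, $z=\Theta(\Theta a-b)$ is unchanged. We have the identity $\Theta G=az-z^2/(1+\Theta^2)$, and $z^2\le\bar\Theta^2(1+\bar\Theta^2)$. Therefore $\Theta'G'-\bar\Theta\bar G\le\Theta'^2-\bar\Theta^2$, and
\[
\frac{G'}{\Theta'}-\frac{\bar G}{\bar\Theta}
\le1-\frac{\bar\Theta^2}{\Theta'^2}+\frac{\bar\Theta}2\Big(\frac1{\bar\Theta^2}-\frac1{\Theta'^2}\Big)
\le2\log\frac{\Theta'}{\bar\Theta}+\frac1{\bar\Theta}-\frac1{\Theta'} .
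\]
So $\Pi$ does not decrease in this stage.
\end{itemize}

We sum the three stages over time, using $\sum_{j\ge1}\delta_j\le\lambda$ and $\Pi=2\log\Theta+\Ocal(1)$. For any $1\le t'\le t$, this gives
\begin{equation}\label{eq:sum}
\sum_{j=t'}^{t-1}\frac{\tau_j}{\Theta_j+9}\le2\log\frac{\Theta_t}{\Theta_{t'}}+\Ocal(1).
\end{equation}
For each $i\ge-2$, the indices with $\Theta_j\in[2^i,2^{i+1})$ are consecutive. By (\ref{eq:sum}), and since each summand is at most $1$, they contribute $\Ocal(1)$ to the left-hand side. Replacing $\Theta_j+9$ by $\Theta_j$ multiplies a summand by $1+9/\Theta_j$, so it adds only $\sum_i\Ocal(2^{-i})=\Ocal(1)$ in total. Since $\eta_{j+1}/\eta_j=1+\tau_j/\Theta_j$, we get $\log(\eta_t/\eta_1)\le2\log\Theta_t+\Ocal(1)$. Together with $\tau_t\le1/\Theta_t$, this means that
\begin{equation}\label{eq:small}
\delta_t\le\frac1{\eta_tP_t^2}=\frac{\eta_t}{\Theta_t^2}=\Ocal(\eta_1)\qquad\text{for all }t\ge1\text{ with }\br_t\ne\mathbf0 .
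\end{equation}

\subsubsection*{Part III: The Slowdown Is Permanent}

As long as $\rho_t>\lambda/2$, the bound in Lemma \ref{lem:jam} follows from (\ref{eq:small}). Let $t_*$ be the first time at which $\rho_t\le\lambda/2$, and let $N_t=\rho_tP_t^2$. For small $c_0$, (\ref{eq:small}) implies that $\delta_t\le\lambda/28$ for all $t\ge1$. Hence $\rho_{t_*}\ge\lambda/4$, and by (\ref{eq:small}) again, $N_{t_*}=\Omega(1/\eta_1)$.

For $t\ge t_*$ we have $\norm{\be_t}^2\le2\rho_t/\lambda$, so
\[
\max\{|h_t|,|\bar h_t|\}\le\sqrt{2N_t/\lambda}\le N_t/2+1/\lambda .
\]
It follows that $\Psi_{t_*}=\Omega(1/\eta_1)$, and that $\Psi_t/3\le N_t\le3\Psi_t$ whenever $\Psi_t\ge2/\lambda$. By (\ref{eq:g}), we also have $1-\kappa_t\le\tau_t/\Theta_t\le2\delta_t/\lambda$. So whenever $\Psi_t\ge2/\lambda$, Lemma \ref{lem:psi} gives
\[
\Psi_{t+1}\ge\Psi_t-\frac{2\delta_t}\lambda(\Psi_t+2N_t)\ge\Big(1-\frac{14\delta_t}\lambda\Big)\Psi_t\ge e^{-28\delta_t/\lambda}\,\Psi_t .
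\]
By induction, $\Psi_t\ge e^{-14}\Psi_{t_*}\ge2/\lambda$ for all $t\ge t_*$, provided that $c_0$ is small enough. Thus $N_t=\Omega(1/\eta_1)$, and (\ref{eq:small}) gives $\delta_t\le\rho_t/(\eta_tN_t)=\Ocal(\eta_1/\lambda)\rho_t$. In particular $0<\rho_{t+1}<\lambda$, so $\br_{t+1}\ne\mathbf0$ at every step of this induction. This proves Lemma \ref{lem:jam}.

\subsubsection*{Part IV: The Instance}

The characteristic polynomial of the matrix $J$ in (\ref{eq:J}) is
\[
x\big((x^2-\gamma^4)(x-2)+\gamma^2(1-x)\big).
\]
Its roots are $0$, $\pm\gamma/\sqrt2+\Ocal(\gamma^2)$ and $2+\Ocal(\gamma^2)$. For small $\gamma$, the matrix $A=3I-J$ therefore has the stated norm, $L$ and $\lambda$. It also satisfies $s_2-s_3\ge\lambda/2$ and $\eta_t=-\bw_t^\top J\bw_t$.

Let $\bbf_1,\ldots,\bbf_4$ be the standard basis, and let $\bw_0$ be any unit vector with $\norm{\bw_0-\bbf_1}\le\gamma^6$. Then $\br_0=\gamma^2\bbf_2+\Ocal(\gamma^6)$. Orthonormalizing $\bw_0,J\bw_0,J^2\bw_0$ gives the vectors
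\[
\bbf_1+\Ocal(\gamma^6),\qquad\bbf_2+\Ocal(\gamma^4),\qquad\bbf_3+\Ocal(\gamma^3).
\]
The first two span $\mathcal S_0$, and the span of all three contains $\mathcal S_1$. The leading $2\times2$ block of $J$ has smallest eigenvalue $-\gamma^2$. The leading $3\times3$ block of $J+2\gamma^2I$ has positive leading minors, so it is positive definite. Consequently, $\eta_1$, $\delta_0$ and $1/P_0$ all equal $\gamma^2+\Ocal(\gamma^3)$, and $\delta_0+\delta_1\le2\gamma^2+\Ocal(\gamma^3)$. This gives
\[
\Theta_1\ge\eta_1\kappa_0P_0\ge\tfrac13-\Ocal(\gamma)\ge\tfrac14 .
\]
Lemma \ref{lem:jam} now applies, with $\eta_1/\lambda=\Ocal(\lambda)$ and $\rho_0\ge\rho_1\ge\lambda/2$. This proves the bound in dimension $4$, for every such $\bw_0$.

For the random start, write $\bbf_1=\sum_i\sqrt{\mu_i}\,\bu_i$ in an orthonormal eigenbasis of $3I-J$. Choose integers $d_i\ge1$ with $\sum_id_i=d$ and $|d_i-d\mu_i|\le4$. Let $A$ have the same four eigenvalues as $3I-J$, with multiplicities $d_i$. Let $\hat\mu_i$ be the squared norm of the projection of $\bw_0$ on the $i$-th eigenspace. The run on $A$ is isometric to the four-dimensional run started at $\sum_i\sqrt{\hat\mu_i}\,\bu_i$.

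Each $\hat\mu_i$ has a Beta distribution, with mean $d_i/d$ and variance at most $1/d$. By Chebyshev's inequality, $|\hat\mu_i-\mu_i|\le\gamma^{12}/4$ for all $i$, with probability at least $1-\Ocal(\gamma^2)\ge1-\gamma$. In that case the four-dimensional starting point is within $\gamma^6$ of $\bbf_1$, and the theorem follows.

\subsection{Proof of Theorem \ref{thm:restart}}\label{sub:restart}

The vector $\bw_{t+1}$ minimizes the error on the great circle through $\bw_t$ and $\bw_{t+1}$, and $\theta_t<\pi/2$. Hence the error decreases along each arc, which proves the first claim.

In Parts I and II we consider one epoch. The indices refer to the run of Algorithm \ref{alg:plain} from the epoch's starting point, which has overlap $\alpha_0>0$. This run does not depend on $B$.

\subsubsection*{Part I: An Epoch Gains Overlap}

Parameterize the path by its length $\ell$, so that arc $t$ begins at $\ell_t=\sum_{j<t}\theta_j$. We only consider $\ell\le\frac12$. Let $\alpha(\ell)$ be the overlap with $\bv_1$ along the path, and define
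\[
y_t=\rho_tP_t,\qquad\nu_t=\kappa_{t-1}P_{t-1}/P_t\in[0,1).
\]
Let $Y(\ell)$ be the integral over $[0,\ell]$ of the function which equals $y_t$ on arc $t$.

On each arc we have $\alpha''=-\alpha$. At the beginning of arc $t$, (\ref{eq:kick}) and $\inner{\bv_1,\br_t}=-\rho_t\alpha_t$ give
\begin{equation}\label{eq:corner}
\alpha'(\ell_t^+)=\nu_t\alpha'(\ell_t^-)+(1-\nu_t^2)y_t\alpha_t ,
\end{equation}
where $\nu_0=0$. The function $\alpha'\cos\ell+\alpha\sin\ell$ is constant on arc $t$. We denote its value by $W_t$. Since $\alpha^2+\alpha'^2\le1$, we have $W_t\le1$, and by (\ref{eq:corner}),
\begin{equation}\label{eq:W}
W_t=\nu_tW_{t-1}+\alpha_t\big((1-\nu_t)\sin\ell_t+(1-\nu_t^2)y_t\cos\ell_t\big).
\end{equation}

\begin{lemma}\label{lem:gain}
For all $\ell_t,\ell\le\frac12$, we have $W_t\ge\alpha_0(y_t\cos\ell_t+\sin\ell_t)$ and $\alpha(\ell)\ge\alpha_0(1+Y(\ell)/3)$.
\end{lemma}

\begin{proof}
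We use induction over the arcs. The first claim is an equality for $t=0$. Suppose that it holds up to $t$, and let $f(\theta)=\cos\theta+y_t\sin\theta$ for $\theta\in[0,\theta_t]$. Since $y_t\ge\tan\theta_t$, we have
\[
f'\ge0,\qquad f(\theta)\ge1+\tfrac12y_t\sin\theta,\qquad
f'(\theta_t)=\rho_{t+1}P_t\cos\theta_t\ge\nu_{t+1}y_{t+1},
\]
where the last step uses $\kappa_t\le\cos^2\theta_t$. At $\ell=\ell_t+\theta$,
\begin{equation}\label{eq:Wf}
W_t/\alpha_0\ge y_t\cos\ell_t+\sin\ell_t=f'(\theta)\cos\ell+f(\theta)\sin\ell\ge f'(\theta)\cos\ell+\sin\ell .
\end{equation}
It follows that
\[
\Big(\frac{\alpha(\ell)-\alpha_0}{\cos\ell}\Big)'=\frac{W_t-\alpha_0\sin\ell}{\cos^2\ell}\ge\alpha_0f'(\theta).
\]
We integrate this over the arcs so far, and use that $\frac12\cos\ell\,\sin\theta\ge\theta/3$ for $\ell,\theta\le\frac12$. This gives the second claim on arc $t$, and in particular $\alpha_{t+1}\ge\alpha_0$. Taking $\theta=\theta_t$ in (\ref{eq:Wf}) gives $W_t\ge\alpha_0(\nu_{t+1}y_{t+1}\cos\ell_{t+1}+\sin\ell_{t+1})$. Substituting both bounds into (\ref{eq:W}) proves the first claim for $t+1$.
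\end{proof}

\subsubsection*{Part II: Counting Iterations within an Epoch}

\begin{lemma}\label{lem:count}
Suppose that $t_0\le t_1$, $\ell_{t_1}\le\frac12$ and $\rho<\rho_{t_1}\le\rho_{t_0}\le2\rho$. Let $\omega=\sqrt{\rho/L}$. Then
\[
t_1-t_0+1=\Ocal\big(\omega^{-1}\log(2/\alpha_0)\big).
\]
If $t_0=0$, then we also have $t_1+1=\Ocal\big(\omega^{-1}(1+\log(\alpha_{t_1}/\alpha_0)+\log(1+y_{t_1}))\big)$.
\end{lemma}

\begin{proof}
Let $k=t_1-1$ and $m=\lceil1/\omega\rceil$. Since $\omega\le1$, we may assume that $t_1-t_0\ge m$.

The definition of $\kappa_j$ can be rewritten as $\kappa_j=(1-\nu_{j+1}\tau_j\tau_{j+1})/(1+\tau_j^2)$. Moreover, $\sum_{j\le k}\tau_j\le\tan\frac12$. Hence, for $t\le k$,
\[
K_t:=\prod_{j<t}\kappa_j\ge1-\Big(\sum_{j\le k}\tau_j\Big)^2\ge\tfrac12 .
\]
Define $U_t=P_tW_t/K_t$, with $U_{-1}=0$, and $R_t=\alpha_t/\cos\ell_t$. On arc $t$, the function $\alpha(\ell)/\cos\ell$ has derivative $W_t/\cos^2\ell>0$. Using this, (\ref{eq:W}) and $\norm{\br_t}^2\le L\delta_t$, we get for $t_0\le t\le k$ that
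\[
U_t\ge U_{t-1}+\frac{\rho_t\alpha_t\cos\ell_t}{\norm{\br_t}^2}\ge U_{t-1}+\frac{\omega^2R_t}{2\delta_t},
\qquad
R_{t+1}\ge R_t+W_t\tau_t\ge R_t+\frac{\delta_tU_t}2 .
\]
Therefore $(1-U_{t-1}/U_t)(R_{t+1}/R_t-1)\ge\omega^2/4$. One of the two factors is at least $\omega/2$, so
\[
U_tR_{t+1}\ge(1+\omega/2)\,U_{t-1}R_t .
\]
Over the first $m$ of these steps we have $\sum1/\delta_t\ge m^2/\rho$. So after them, $\rho U_tR_{t+1}\ge\alpha_0^2/2$. At the end, $\rho U_kR_{k+1}\le3y_kW_k\alpha_{t_1}$. Thus
\begin{equation}\label{eq:count}
t_1-t_0\le m+\Ocal(\omega^{-1})\log\frac{6y_kW_k\alpha_{t_1}}{\alpha_0^2}.
\end{equation}
Since $W_k\le1$, Lemma \ref{lem:gain} gives $y_k\le2/\alpha_0$, and the first claim follows.

Now let $t_0=0$. The derivative $\alpha'$ decreases along each arc, and $\alpha_j\le R_{t_1}\le2\alpha_{t_1}$ for $j\le t_1$. Multiplying (\ref{eq:corner}) by $P_t$ and iterating, we get
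\[
P_k\alpha'(\ell_k^+)\le\sum_{j\le k}\frac{\rho_j\alpha_j}{\norm{\br_j}^2}\le4\rho\,\alpha_{t_1}\frac{P_k^2}{K_k^2}.
\]
Hence $W_k\le16(1+y_k)\alpha_{t_1}$. By Lemma \ref{lem:gain}, we also have
\[
1/\kappa_k\le1+\tau_ky_k\le1+2Y(\ell_{t_1})\le6\alpha_{t_1}/\alpha_0,
\]
so $y_k\le2y_{t_1}/\kappa_k\le12y_{t_1}\alpha_{t_1}/\alpha_0$. Substituting into (\ref{eq:count}) gives the second claim.
\end{proof}

\subsubsection*{Part III: Summing over Epochs}

For each completed epoch, let $\Gamma=\log(\alpha(B)/\alpha_0)$ be its gain. By Lemma \ref{lem:gain}, $\Gamma\ge\log(1+Y(B)/3)\ge0$. So every epoch starts with overlap at least $\zeta$, and the gains sum to at most $\log(1/\zeta)$.

Fix $\rho$, and consider the iterations which begin with error in $(\rho,2\rho]$. They are consecutive. By Lemma \ref{lem:count}, the first and last epochs that they meet contain $\Ocal(\omega^{-1}\log(2/\zeta))$ of them. We call the other epochs that they meet \emph{inner}. An inner epoch is completed, and consists entirely of such iterations.

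Consider an inner epoch. Let $t_1$ be its last iteration, and let $\theta_t'\le\theta_t$ be the length actually travelled on arc $t$. Since $y_t\ge\rho\theta_t'/\delta_t$ and $\sum_t\delta_t\le2\rho$, Cauchy--Schwarz gives
\[
Y(B)\ge\rho\sum_{t\le t_1}\frac{\theta_t'^2}{\delta_t}\ge\frac{B^2}2\ge\frac1{32}.
\]
Hence $\Gamma=\Omega(1)$, and there are $\Ocal(\log(1/\zeta))$ inner epochs.

For any completed epoch with last iteration $t_1$, let $Z=y_{t_1}/(1+Y(B))^2$. Let $Z=0$ for an epoch which is never completed. We have $\alpha_{t_1}\le2\alpha(B)$ and $\log(1+y_{t_1})\le Z+2\log(1+Y(B))$. So by Lemma \ref{lem:count}, an inner epoch has $\Ocal(\omega^{-1}(1+\Gamma+Z))$ iterations. Conditioned on the history before an epoch, its path is fixed and $B$ has density $4$. Therefore
\[
\E[Z\mid\text{history}]\le4\int\frac{Y'(\ell)}{(1+Y(\ell))^2}\,d\ell\le4 .
\]
The history determines whether an epoch starts with error in $(\rho,2\rho]$, and at most $\Ocal(\log(2/\zeta))$ epochs do so. The expected sum of $Z$ over the inner epochs is thus $\Ocal(\log(2/\zeta))$.

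Altogether, the expected number of iterations which begin with error in $(\rho,2\rho]$ is $\Ocal(\sqrt{L/\rho}\,\log(2/\zeta))$. Summing over $\rho=\epsilon,2\epsilon,4\epsilon,\ldots$ proves the first bound of the theorem.

For the second bound, we use the first to reach error $\lambda/2500$. From that point on, the angle to $\bv_1$ is at most $0.021$. The starting point of the current epoch is then at angle at most $0.521<\pi/6$ from $\bv_1$. So Theorem \ref{thm:warm} applies to this epoch, as well as to any later one. By (\ref{eq:Pup}), a later epoch has total length at most
\[
\sum_t\delta_tP_t\le\sum_t\delta_t\sqrt{\frac{2.2}{\lambda\rho_t}}\le2\sqrt{\frac{2.2}{2500}}<\frac14 .
\]
Hence there is at most one more restart. Apart from this one interruption, the error halves every $\lceil4\sqrt{L/\lambda}\,\rceil$ iterations, and the second bound follows.

\begin{thebibliography}{99}
\bibitem{avv24} F.~Alimisis, S.~Vary and B.~Vandereycken. A Nesterov-style accelerated gradient descent algorithm for the symmetric eigenvalue problem. arXiv:2406.18433, 2024.
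\bibitem{bl20} P.~Benner and X.~Liang. Convergence analysis of extended LOBPCG for computing extreme eigenvalues. arXiv:2004.14002, 2020.
\bibitem{cw72} H.~Crowder and P.~Wolfe. Linear convergence of the conjugate gradient method. \emph{IBM J. Res. Develop.}, 16, 1972.
\bibitem{hs52} M.~Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards}, 49, 1952.
\bibitem{kny01} A.~Knyazev. Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method. \emph{SIAM J. Sci. Comput.}, 23, 2001.
\bibitem{kny17} A.~Knyazev. Recent implementations, applications, and extensions of the locally optimal block preconditioned conjugate gradient method (LOBPCG). arXiv:1708.08354, 2017.
\bibitem{kw92} J.~Kuczy\'nski and H.~Wo\'zniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. \emph{SIAM J. Matrix Anal. Appl.}, 13, 1992.
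\bibitem{ll22} H.~Li and Z.~Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. In \emph{ICML}, 2022.
\bibitem{ney12} K.~Neymeyr. A geometric convergence theory for the preconditioned steepest descent iteration. \emph{SIAM J. Numer. Anal.}, 50, 2012.
\bibitem{ovt08} E.~Ovtchinnikov. Jacobi correction equation, line search, and conjugate gradients in Hermitian eigenvalue computation I. \emph{SIAM J. Numer. Anal.}, 46, 2008.
\bibitem{pow76} M.~Powell. Some convergence properties of the conjugate gradient method. \emph{Math. Programming}, 11, 1976.
\bibitem{pow77} M.~Powell. Restart procedures for the conjugate gradient method. \emph{Math. Programming}, 12, 1977.
\bibitem{sha15} O.~Shamir. Fast stochastic algorithms for SVD and PCA: Convergence properties and convexity. arXiv:1507.08788, 2015.
\bibitem{sc23} N.~Shao and W.~Chen. Riemannian acceleration with preconditioning for symmetric eigenvalue problems. arXiv:2309.05143, 2023.
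\bibitem{scb24} N.~Shao, W.~Chen and Z.~Bai. EPIC: A provable accelerated eigensolver based on preconditioning and implicit convexity. arXiv:2401.11786, 2024.
\bibitem{sl25} Z.~Shen and X.~Liang. Local convergence behavior of extended local optimal block preconditioned conjugate gradient method for computing eigenvalues of Hermitian matrices. arXiv:2505.08218, 2025.
\bibitem{ser18} M.~Simchowitz, A.~El Alaoui and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In \emph{STOC}, 2018.
\bibitem{xu18} P.~Xu, B.~He, C.~De Sa, I.~Mitliagkas and C.~R\'e. Accelerated stochastic power iteration. In \emph{AISTATS}, 2018.
\end{thebibliography}

\end{document}
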